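\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title[Sharp Guarantees for Structured IHT]{Sharp Coherence Guarantees for Structured Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study structured iterative hard thresholding, which recovers a vector with prescribed sparsity on each of several disjoint index sets. In terms of the coherences within and between the sets, we determine the exact condition for convergence from every starting point, the exact worst-case linear rate, and the exact worst-case amplification of noise. The rate is at most one third of the one proved by Donato and Levinson, and it stays below $1/2$ throughout the region of convergence. For ordinary iterative hard thresholding, the global rate improves from $3k\mu$ to $k\mu$. Optimal step sizes and a sharp support recovery criterion for off-grid problems are also obtained.
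\end{abstract}

\maketitle

\section{Introduction}

Sparsity makes it possible to solve linear systems that have far fewer equations than unknowns. One of the simplest methods for doing so is iterative hard thresholding (IHT) \cite{BD}, which alternates a gradient step with the removal of all but the $k$ largest entries.

Often more is known about the support than its size. In source localization, for instance, a rough reconstruction may reveal disjoint regions $S_1,\dots,S_L$ and the number $k_n$ of sources in each. The structured IHT algorithm uses this information by thresholding each region separately. It was introduced by Donato and Levinson \cite{DL} and, independently, by Adcock, Brugiapaglia and King-Roskamp \cite{ABK}. It belongs to the family of model-based methods \cite{BCDH}.

Guarantees based on the coherence $\mu$ of the sensing matrix are attractive because they can be checked directly. For IHT, Wang, Zeng, Peng, Chang and Xu \cite{Wang} proved global linear convergence at the rate $3k\mu$. The main theorem of \cite{DL} extends this to structured IHT. It yields the rate $\rho+(L-1)\tilde\rho$, where $\rho$ and $\tilde\rho$ measure the coherence within and between the sets. These results are upper bounds, and leave open what the true worst case is.

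In this paper we determine that worst case. Two spectral radii, $\kappa$ and $\lambda$, are attached to the $L\times L$ matrix of coherences, and we prove the following.
\begin{enumerate}[(1)]
\item Structured IHT converges for all matrices obeying the coherence bounds, all signals and all starting points if and only if $\kappa<1$. This is a weaker condition than the one in \cite{DL}.
\item The worst-case linear rate is exactly $\lambda$. It is at most one third of $\rho+(L-1)\tilde\rho$ and is smaller than $1/2$ whenever $\kappa<1$. In the Euclidean norm, the prefactor depends only on $L$ and $\kappa$.
\item The noise term in our error bound is optimal on every index set at once.
\item If $\mu_n$ is the coherence within $S_n$, the step sizes $1/(1+\mu_n)$ enlarge the region of convergence further. No rule with steps in $(0,2/(1+\mu_n)]$, adaptive or not, has a larger region.
\end{enumerate}
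The improvement in the rate comes from counting missed entries over the whole run. A single iteration can lose a factor of $3$, but only by discarding many true entries whose size is comparable to the current error. Each entry can do this only during a limited period.

Several other works are close to ours. Maleki \cite{Maleki} and Zeng, Lin and Xu \cite{ZLX} showed that noiseless IHT acquires the large entries first and then retains them, an idea that we also use. They obtain the rate $k\mu$ once the whole support has been found. Their bounds on the time this takes grow linearly with $k$, which amounts to a prefactor exponential in $k$. For $L=1$, the step $1/(1+\mu)$ and the sufficient condition $\mu<1/(3k-1)$ come from \cite{Wang}; we show that this condition is necessary. Coherences within and between subdictionaries were used to study basis pursuit and orthogonal matching pursuit in \cite{KDB,LZ}. Analyses under restricted isometry hypotheses can be found in \cite{ABK,ZL}, and fixed points of IHT are studied in \cite{CT}. To our knowledge, \cite{DL} and \cite{Wang} contain the best previous global coherence guarantees for the algorithms considered here.

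Section \ref{sec:back} describes the algorithm, and Section \ref{sec:analysis} proves the error bounds. Section \ref{sec:examples} constructs matching examples. Section \ref{sec:off} treats support recovery for off-grid problems, and Section \ref{sec:disc} lists some remaining questions.

\section{Background and the Algorithm}\label{sec:back}

The $j$th column of $A\in\mathbb C^{M\times N}$ is $A_j$, and all columns have unit Euclidean norm. The restriction of a vector $x$ to $S$ is $x_S$. Inequalities between real vectors or matrices, including strict ones, hold in every entry. We write $s_+=\max\{s,0\}$. The spectral radius is denoted by $r(\cdot)$; it is monotone on nonnegative matrices.

\subsection{Iterative Hard Thresholding}
Given data $b=Ax^*+\epsilon$, where $x^*$ is $k$-sparse and $\epsilon$ is noise, IHT computes
\[
x^{(t+1)}=H_k\big(x^{(t)}+A^*(b-Ax^{(t)})\big).
\]
Here $H_k$ keeps $k$ entries of largest modulus and sets the others to zero.

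\subsection{Structured IHT with Step Sizes}
Let $S_1,\dots,S_L$ partition $\{1,\dots,N\}$. (Columns known to lie outside all the sets are deleted beforehand.) Let $1\le k_n\le|S_n|$ and $k=\sum_nk_n$. A vector is \emph{structured} if it has at most $k_n$ nonzero entries in each $S_n$. We always assume that $x^*$ is structured.

Let $\mathcal H$ apply $H_{k_n}$ on each $S_n$, with ties broken arbitrarily. Let $D$ be the diagonal matrix equal to $\eta_n>0$ on $S_n$. We study the iteration
\begin{equation}\label{eq:siht}
z^{(t)}=x^{(t)}+DA^*(b-Ax^{(t)}),\qquad x^{(t+1)}=\mathcal H(z^{(t)}).
\end{equation}
The algorithm of \cite{DL} is the case of \emph{unit steps}, $\eta_n=1$ for all $n$.

\section{Analysis of the Algorithm}\label{sec:analysis}

We first collect the restricted coherences of \cite{DL} into a matrix.

\begin{definition}
Let $W=(\mu_{nm})$ be a symmetric $L\times L$ matrix with entries in $[0,1]$, and write $\mu_n=\mu_{nn}$. A matrix $A$ with its partition belongs to $\mathcal A(W)$ if
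\[
|\langle A_i,A_j\rangle|\le\mu_{nm}\qquad\text{for all } i\in S_n,\ j\in S_m,\ i\ne j.
\]
\end{definition}

The main theorem of \cite{DL} bounds the error on each set. Summed over the sets, it gives the following statement, whose case $L=1$ is due to \cite{Wang}.

\begin{theorem}[{\cite[Theorem 3.3 and Corollary 3.6]{DL}}]\label{thm:old}
Let $A\in\mathcal A(W)$, and put $\rho=\max_n3k_n\mu_n$, $\tilde\rho=\max_{n\ne m}3k_n\mu_{nm}$ and $\rho_0=\rho+(L-1)\tilde\rho$. If $\rho_0<1$, the iterates with unit steps satisfy
\[
\|x^{(t)}-x^*\|_1\le\rho_0^t\|x^{(0)}-x^*\|_1+\frac{3k\|A^*\epsilon\|_\infty}{1-\rho_0}.
\]
\end{theorem}

Call the steps \emph{admissible} if $1/(1+\mu_n)\le\eta_n\le1$ for all $n$. Unit steps are always admissible. Define
\[
c_n=\frac2{1+\mu_n},\qquad \Lambda=\diag(k_n\eta_n),\qquad\Omega=\diag(k_nc_n),\qquad\Gamma=\Lambda+\Omega,
\]
and
\begin{equation}\label{eq:radii}
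\kappa=r(W\Gamma),\qquad\lambda=r(W\Lambda).
\end{equation}
For admissible steps we have $\eta_n\le1\le c_n\le2\eta_n$, and hence
\begin{equation}\label{eq:order}
\Lambda\le\Omega\le2\Lambda,\qquad2\Lambda\le\Gamma\le3\Lambda,\qquad\kappa/3\le\lambda\le\kappa/2.
\end{equation}
The noise is measured by the vector $\nu$ with entries $\nu_n=\|[A^*\epsilon]_{S_n}\|_\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A\in\mathcal A(W)$, let the steps be admissible, and suppose that $\delta=1-\kappa>0$. Put
\[
\bar u=(I-W\Gamma)^{-1}\nu,\qquad
\mathcal E_0=\Big(\sum_{m=1}^L\frac{\|x^{(0)}_{S_m}-x^*_{S_m}\|_1^2}{k_m}\Big)^{1/2}.
\]
Then for every $x^{(0)}$, every $t\ge1$ and every $n$, the iterates \eqref{eq:siht} satisfy
\begin{align}
\|x^{(t)}_{S_n}-x^*_{S_n}\|_1&\le k_n(\eta_n+c_n)\Big(\bar u_n+\frac{C\lambda^t\mathcal E_0}{\sqrt{k_n}}\Big),\label{eq:main1}\\
\|x^{(t)}_{S_n}-x^*_{S_n}\|_\infty&\le c_n\Big(\bar u_n+\frac{C\lambda^t\mathcal E_0}{\sqrt{k_n}}\Big),\label{eq:main2}
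\end{align}
where $C=5C_0/\delta$ and $C_0=\min\{e^{3L/\delta},(3/\delta)^{32L}\}$.
\end{theorem}

The proof rests on two lemmas, both stated under the hypotheses of the theorem. The first dominates the algorithm by a monotone recursion in $\mathbb R^L$. The second finds the rate of decay of that recursion.

Write $e^{(t)}=x^{(t)}-x^*$ and $E^{(t)}_n=\|e^{(t)}_{S_n}\|_1$. For $t\ge1$, let $T^{(t)}$ be the set of indices kept in forming $x^{(t)}$. Fix sets $P_n\subseteq S_n$ of size $k_n$ whose union contains $\supp x^*$. For nonnegative $\xi\in\mathbb R^N$ and $u\in\mathbb R^L$, define $g^\xi(u)\in\mathbb R^L$ by
\[
g^\xi_n(u)=\sum_{i\in P_n:\ \xi_i\le c_nu_n}\xi_i .
\]
The map $g^\xi$ is nondecreasing, and $0\le g^\xi(u)\le\Omega u$. Consider nonnegative sequences satisfying
\begin{equation}\label{eq:rec}
u^{(t+1)}=W\big(\Lambda u^{(t)}+g^\xi(u^{(t)})\big)+\nu,\qquad u^{(0)}\ge W\Gamma u^{(0)}+\nu .
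\end{equation}
Such a sequence has $u^{(1)}\le u^{(0)}$, and so it is nonincreasing by induction.

\begin{lemma}\label{lem:compare}
Let $u^{(t)}$ satisfy \eqref{eq:rec} with $\xi_i=|x^*_i|$, and suppose that $u_n^{(0)}\ge(1+\mu_n)[WE^{(0)}+\nu]_n$ for all $n$. Then for all $t\ge0$ and $i\in S_n$:
\begin{enumerate}[(i)]
\item if $i\in T^{(t+1)}$, then $|e_i^{(t+1)}|\le\eta_nu_n^{(t)}$;
\item if $i\notin T^{(t+1)}$, then $|e_i^{(t+1)}|=|x_i^*|\le c_nu_n^{(t)}$.
\end{enumerate}
\end{lemma}

The second lemma uses the norm $\|y\|_\Lambda=\|\Lambda^{1/2}y\|_2$. Since $W$ is symmetric, $W\Lambda$ has operator norm $\lambda$ in this norm. Likewise $W\Gamma$ has operator norm $\kappa$ in the norm $\|\Gamma^{1/2}y\|_2$. By \eqref{eq:order},
\begin{equation}\label{eq:norms}
\|W\Lambda y\|_\Lambda\le\lambda\|y\|_\Lambda,\qquad\|(W\Gamma)^jy\|_\Lambda\le\sqrt{3/2}\,\kappa^j\|y\|_\Lambda\quad(j\ge0).
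\end{equation}

\begin{lemma}\label{lem:decay}
Let $y^{(t)}$ satisfy \eqref{eq:rec} with $\nu$ replaced by $0$ and with any $\xi\ge0$. Then $\|y^{(t)}\|_\Lambda\le C_0\lambda^t\|y^{(0)}\|_\Lambda$ for all $t\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $g=g^\xi$ and $\sigma_n=\eta_n(1+\mu_n)-1$. Admissibility gives $0\le\sigma_n\le\eta_n\mu_n$. Let $w^{(t)}=z^{(t)}-x^*$. For $i\in S_n$,
\[
w_i^{(t)}=(1-\eta_n)e_i^{(t)}-\eta_n\sum_{j\ne i}(A^*A)_{ij}e_j^{(t)}+\eta_n(A^*\epsilon)_i .
\]
The sum has modulus at most $[WE^{(t)}]_n-\mu_n|e_i^{(t)}|$. Therefore
\begin{equation}\label{eq:w}
|w_i^{(t)}|\le\eta_n[WE^{(t)}+\nu]_n-\sigma_n|e_i^{(t)}|.
\end{equation}
On $T^{(t+1)}$ we have $e^{(t+1)}=w^{(t)}$. Statement (ii) is trivial for $i\notin P_n$. For $i\in P_n\setminus T^{(t+1)}$ we use the standard exchange argument (cf.\ \cite{Maleki,Wang}). Some $j\in S_n\setminus P_n$ is kept, so $|x_i^*+w_i^{(t)}|\le|w_j^{(t)}|$ and
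\begin{equation}\label{eq:exchange}
|x_i^*|\le|w_i^{(t)}|+|w_j^{(t)}|.
\end{equation}

We argue by induction on $t$. For $t=0$, \eqref{eq:w} bounds every entry of $w^{(0)}_{S_n}$ by $\eta_nu_n^{(0)}/(1+\mu_n)$. This gives (i), and (ii) follows from \eqref{eq:exchange}.

Let $t\ge1$ and assume both statements for $t-1$. For every $m$,
\begin{equation}\label{eq:E}
E_m^{(t)}\le k_m\eta_mu_m^{(t-1)}+\sum_{l\in P_m\setminus T^{(t)}}|x_l^*|\le\big[\Lambda u^{(t-1)}+g(u^{(t-1)})\big]_m .
\end{equation}
Thus $WE^{(t)}+\nu\le u^{(t)}$. Every entry of $w^{(t)}_{S_n}$ is then at most $\eta_nu_n^{(t)}$ in modulus, which proves (i). For (ii), fix $i\in P_n\setminus T^{(t+1)}$.

\emph{Case 1: $|x_i^*|\le c_nu_n^{(t-1)}$.} We claim that
\begin{equation}\label{eq:gain}
|w_i^{(t)}|\le\eta_nu_n^{(t)}-\sigma_n|x_i^*|.
\end{equation}
If $i\notin T^{(t)}$, then $|e_i^{(t)}|=|x_i^*|$ and \eqref{eq:w} applies. If $i\in T^{(t)}$, then $|x_i^*|$ is counted in $g_n(u^{(t-1)})$ but not in the middle sum of \eqref{eq:E}. Hence $[WE^{(t)}+\nu]_n\le u_n^{(t)}-\mu_n|x_i^*|$, and \eqref{eq:gain} follows from \eqref{eq:w} and $\sigma_n\le\eta_n\mu_n$. Now \eqref{eq:exchange} and \eqref{eq:gain} give $(1+\sigma_n)|x_i^*|\le2\eta_nu_n^{(t)}$, which is (ii).

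\emph{Case 2: $|x_i^*|>c_nu_n^{(t-1)}$.} We show that this cannot occur. Let $s\le t-1$ be the first time at which $|x_i^*|>c_nu_n^{(s)}$. If $s=0$, then $g_n(u^{(0)})\le(k_n-1)c_nu_n^{(0)}$, and we compare $u^{(1)}$ with $W\Gamma u^{(0)}+\nu\le u^{(0)}$. If $s\ge1$, then $g_n(u^{(s)})\le g_n(u^{(s-1)})-|x_i^*|$, and we compare two consecutive instances of \eqref{eq:rec}. In both cases
\[
u_n^{(s+1)}\le u_n^{(s)}-\mu_nc_nu_n^{(s)}=\frac{1-\mu_n}{1+\mu_n}\,u_n^{(s)}\le\frac{c_n}2u_n^{(s)}.
\]
Then \eqref{eq:exchange} gives $|x_i^*|\le2u_n^{(t)}\le2u_n^{(s+1)}\le c_nu_n^{(s)}<|x_i^*|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Write $g=g^\xi$ and $Y_t=\|y^{(t)}\|_\Lambda$. The sequence $Y_t$ is nonincreasing. Since $y^{(t+1)}\le W\Gamma y^{(t)}$, \eqref{eq:norms} gives
\begin{equation}\label{eq:slow}
Y_\tau\le\sqrt{3/2}\,\kappa^{\tau-t}Y_t\qquad(\tau\ge t).
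\end{equation}
Only times with $Y_t>0$ need to be considered.

\emph{Step 1: counting the entries that leave $g$.} Let $\pi_n^{(t)}$ be the fraction of indices $i\in P_n$ with $\xi_i\le c_ny_n^{(t)}$. Put $\Pi_t=\diag(\pi_n^{(t)})$ and $\Delta_t=\max_n(\pi_n^{(t)}-\pi_n^{(t+1)})$. Each fraction is nonincreasing in $t$, so $\sum_t\Delta_t\le L$. By the definition of $g$,
\begin{equation}\label{eq:g}
g(y^{(t)})\le\Omega\Pi_ty^{(t)},\qquad g(y^{(t)})-g(y^{(t+1)})\le\Omega(\Pi_t-\Pi_{t+1})y^{(t)}.
\end{equation}
Since $\Omega\le2\Lambda$, the first inequality gives $\Lambda^{-1}g(y^{(t)})\le2y^{(t)}$. Since $g(y^{(\tau)})\to0$, summing the second gives $\Lambda^{-1}g(y^{(t)})\le2\sum_{\tau\ge t}\Delta_\tau y^{(\tau)}$. As $y^{(t+1)}=W\Lambda\big(y^{(t)}+\Lambda^{-1}g(y^{(t)})\big)$, we obtain
\[
Y_{t+1}\le\lambda(1+2q_t)Y_t,\qquad q_t=\min\Big\{1,\sum_{\tau\ge t}\Delta_\tau\frac{Y_\tau}{Y_t}\Big\}.
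\]
It therefore suffices to prove $\exp(2\sum_tq_t)\le C_0$. By \eqref{eq:slow}, $\sum_tq_t\le\sqrt{3/2}\,L/\delta$, which gives the bound $e^{3L/\delta}$. The remaining steps give the bound that is polynomial in $1/\delta$.

\emph{Step 2: the sequence cannot stall for long.} Let
\[
R=\big((1-\tfrac\delta2)I-W\Gamma\big)^{-1}=\sum_{j\ge0}(1-\tfrac\delta2)^{-j-1}(W\Gamma)^j .
\]
Then $R\ge0$, $RW\Gamma\le R$ and $R(I-W\Gamma)=I+\frac\delta2R$. Also $\|Ry\|_\Lambda\le(3/\delta)\|y\|_\Lambda$ by \eqref{eq:norms}. Put
\[
d^{(t)}=y^{(t)}-y^{(t+1)}\ge0,\qquad F_t=(1+\tfrac\delta2)I-\Pi_t .
\]
By \eqref{eq:g}, $d^{(t)}\ge(I-W\Gamma)y^{(t)}+W\Omega(I-\Pi_t)y^{(t)}$. Multiplying by $R$ and using $R\ge RW\Omega$ gives
\begin{equation}\label{eq:Rd}
Rd^{(t)}\ge y^{(t)}+RW\Omega F_ty^{(t)}.
\end{equation}
Define $\alpha_t\ge0$ by $1+\alpha_t=\max_n(F_{t+1})_{nn}/(F_t)_{nn}$. The second part of \eqref{eq:g} gives
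\[
d^{(t+1)}\le W\Lambda d^{(t)}+\alpha_tW\Omega F_ty^{(t)}.
\]
Now $RW\Lambda\le\frac12RW\Gamma\le\frac12R$. Together with \eqref{eq:Rd}, this yields
\[
Rd^{(t+1)}\le(\tfrac12+\alpha_t)Rd^{(t)}\le\tfrac12(1+\alpha_t)^2Rd^{(t)}.
\]
Set $\gamma_t=\log_2(1+\alpha_t)$ and $\ell=\log_2(3/\delta)$. Each diagonal entry of $F_t$ is nondecreasing in $t$ and lies in $[\delta/2,1+\delta/2]$. Hence $\sum_t\gamma_t\le L\ell$. Finally, $y^{(\tau)}\le Rd^{(\tau)}$ and $Rd^{(t)}\le Ry^{(t)}$, so
\begin{equation}\label{eq:stall}
\log_2\frac{Y_\tau}{Y_t}\le\ell-(\tau-t)+2\sum_{s=t}^{\tau-1}\gamma_s\qquad(\tau\ge t).
\end{equation}

\emph{Step 3: summation over scales.} For $j\ge0$, let $J_j$ be the set of times $t$ with $2^{-j-1}Y_0<Y_t\le2^{-j}Y_0$. It is a finite interval, possibly empty. Applying \eqref{eq:stall} to its endpoints gives
\[
|J_j|\le2+\ell+2\sum_{s\in J_j}\gamma_s .
\]
For $t\in J_j$ we have $q_t\le\min\{1,\bar q_j\}$, where
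\[
\bar q_j=\sum_{j'\ge j}2^{j+1-j'}\sum_{\tau\in J_{j'}}\Delta_\tau,\qquad\text{so that}\quad\sum_j\bar q_j\le4L .
\]
Consequently
\[
\sum_tq_t\le(2+\ell)\sum_j\bar q_j+2\sum_s\gamma_s\le L(8+6\ell).
\]
Since $\ell\ge\log_23$, we have $2(8+6\ell)\le22.1\,\ell\le32\ln(3/\delta)$. Thus $\exp(2\sum_tq_t)\le(3/\delta)^{32L}$.
\end{proof}

To combine the lemmas, we remove the noise from the recursion by shrinking the entries of $x^*$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $y^{(0)}$ be any vector with
\begin{equation}\label{eq:y0}
y^{(0)}\ge W\Gamma y^{(0)},\qquad y_n^{(0)}\ge(1+\mu_n)[WE^{(0)}]_n\quad\text{for all }n.
\end{equation}
We have $\bar u=W\Gamma\bar u+\nu\ge\nu$ and $\Gamma_{nn}\ge1$, so $\bar u_n\ge(1+\mu_n)\nu_n$. Hence $u^{(0)}=\bar u+y^{(0)}$ generates a sequence $u^{(t)}$ to which Lemma \ref{lem:compare} applies.

For $i\in S_n$, put $\xi_i=(|x_i^*|-c_n\bar u_n)_+$, so that $|x_i^*|\le c_n\bar u_n+\xi_i$. If $y\ge0$ and $|x_i^*|\le c_n(\bar u_n+y_n)$, then $\xi_i\le c_ny_n$. Therefore
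\[
g^{|x^*|}(\bar u+y)\le\Omega\bar u+g^\xi(y).
\]
Define $y^{(t+1)}=W(\Lambda y^{(t)}+g^\xi(y^{(t)}))$. By monotonicity and induction, $u^{(t)}\le\bar u+y^{(t)}$ for all $t$. In $S_n$, exactly $k_n$ indices are kept and at most $k_n$ nonzero entries of $x^*$ are missed. Lemma \ref{lem:compare} thus gives, for $t\ge1$,
\begin{equation}\label{eq:reduce}
E_n^{(t)}\le k_n(\eta_n+c_n)\big(\bar u_n+y_n^{(t-1)}\big),\qquad\|e^{(t)}_{S_n}\|_\infty\le c_n\big(\bar u_n+y_n^{(t-1)}\big).
\end{equation}

Now choose $y^{(0)}=2(I-W\Gamma)^{-1}WE^{(0)}$, which satisfies \eqref{eq:y0}. Since $\eta_n\ge1/2$, \eqref{eq:norms} gives $\|WE^{(0)}\|_\Lambda\le\lambda\|\Lambda^{-1/2}E^{(0)}\|_2\le\sqrt2\lambda\mathcal E_0$. A second use of \eqref{eq:norms} gives $\|y^{(0)}\|_\Lambda\le2\sqrt3\,\lambda\mathcal E_0/\delta$. By Lemma \ref{lem:decay},
\[
y_n^{(t-1)}\le\sqrt{2/k_n}\,\|y^{(t-1)}\|_\Lambda\le\frac{2\sqrt6\,C_0}{\delta}\,\frac{\lambda^t\mathcal E_0}{\sqrt{k_n}}.
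\]
Substituting into \eqref{eq:reduce} and using $2\sqrt6<5$ completes the proof.
\end{proof}

The next corollary bounds the error of the whole vector and makes the comparison with Theorem \ref{thm:old}.

\begin{corollary}\label{cor:whole}
Under the hypotheses of Theorem \ref{thm:main}, for $t\ge1$,
\[
\|x^{(t)}-x^*\|_1\le3C\sqrt{\frac{Lk}{\min_nk_n}}\;\lambda^t\|x^{(0)}-x^*\|_1+\|\Gamma\bar u\|_1 .
\]
If $\epsilon=0$ and $x^{(0)}$ is structured, then
\begin{equation}\label{eq:l2}
\|x^{(t)}-x^*\|_2\le\sqrt{12L}\,C\lambda^t\|x^{(0)}-x^*\|_2 .
\end{equation}
For unit steps one always has $\kappa\le3\lambda\le\rho_0$. If moreover $\rho_0<1$, then $\|\Gamma\bar u\|_1\le3k\|A^*\epsilon\|_\infty/(1-\rho_0)$.
\end{corollary}

\begin{proof}
For the first bound, sum \eqref{eq:main1} and use $\sum_n\sqrt{k_n}\le\sqrt{Lk}$. When $\epsilon=0$, multiplying \eqref{eq:main1} by \eqref{eq:main2} gives $\|e^{(t)}_{S_n}\|_2^2\le6C^2\lambda^{2t}\mathcal E_0^2$. If $x^{(0)}$ is structured, then $e^{(0)}_{S_m}$ is $2k_m$-sparse, so $\mathcal E_0^2\le2\|e^{(0)}\|_2^2$. This proves \eqref{eq:l2}.

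For unit steps, $\Gamma W\le3\Lambda W=(3k_n\mu_{nm})$, and each column of the last matrix sums to at most $\rho_0$. This bounds the spectral radii. It also bounds the $\ell_1$ norm of $\Gamma\bar u=(I-\Gamma W)^{-1}\Gamma\nu$ as claimed.
\end{proof}

Since $\lambda<1/2$, the bound \eqref{eq:l2} guarantees relative error $\zeta$ after $O(L\log(3/\delta)+\log(1/\zeta))$ iterations. The count supplied by Theorem \ref{thm:old} is of order $\log(1/\zeta)/(1-\rho_0)$ near the edge of its smaller region.

For ordinary IHT, a direct argument gives a much better prefactor.

\begin{corollary}\label{cor:iht}
Let $L=1$, let $A$ have coherence at most $\mu\le1$, and let $1/(1+\mu)\le\eta\le1$. Put $c=2/(1+\mu)$. If $\kappa=k\mu(\eta+c)<1$, then for $t\ge1$,
\[
\|x^{(t)}-x^*\|_1\le\frac{3e^2}{1-\kappa}(\eta k\mu)^t\|x^{(0)}-x^*\|_1+\frac{k(\eta+c)}{1-\kappa}\|A^*\epsilon\|_\infty .
\]
\end{corollary}

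\begin{proof}
The number $y^{(0)}=(1+\mu)\mu E^{(0)}$ satisfies \eqref{eq:y0}, so \eqref{eq:reduce} holds with this choice. Put $\omega=c/\eta\le2$ and $s_i=\xi_i/c$ for $i\in P_1$. One step of the recursion sends $y$ to
\[
y'=\lambda\Big(y+\frac\omega k\sum_{s_i\le y}s_i\Big)\le y,
\]
and $\kappa=\lambda(1+\omega)$. Define
\[
\Phi(y)=\delta y+\frac{\omega\lambda}k\sum_{i\in P_1}(y-s_i)_+,\qquad\text{so that}\quad\delta y\le\Phi(y)\le(1-\lambda)y .
\]
Let $p$ and $p'$ be the fractions of the $s_i$ in $[0,y']$ and in $(y',y]$. Let $m=k^{-1}\sum_{s_i\le y'}s_i$ and $\theta=\delta+\omega\lambda p$. Then
\[
y'\le\lambda(1+\omega p')y+\omega\lambda m,\qquad1-\theta=\lambda(1+\omega(1-p))\ge\lambda(1+\omega p').
\]
It follows that
\[
\Phi(y')=\theta y'-\omega\lambda m\le\lambda(1+\omega p')(\theta y-\omega\lambda m)\le\lambda(1+\omega p')\Phi(y).
\]
The fractions $p'$ from all steps sum to at most $1$. Hence $y^{(t-1)}\le e^2(1-\lambda)\lambda^{t-1}y^{(0)}/\delta$. Finally, $k(\eta+c)y^{(0)}=(1+\omega)(1+\mu)\lambda E^{(0)}$, and $(1-\lambda)(1+\mu)\le1$ because $\lambda\ge\mu/(1+\mu)$. Inserting these facts in \eqref{eq:reduce} proves the claim.
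\end{proof}

The hypothesis of Corollary \ref{cor:iht} reads $(3k-1)\mu+k\mu^2<1$ for $\eta=1$, and $(3k-1)\mu<1$ for $\eta=1/(1+\mu)$.

\section{Worst-Case Examples}\label{sec:examples}

\subsection{Statement and Setup}
We now show that the condition, the rate and the noise term of Theorem \ref{thm:main} are all optimal. Put
\[
\Gamma_*=\diag\Big(\frac{3k_n}{1+\mu_n}\Big),\qquad\kappa_*=r(W\Gamma_*).
\]
Thus $\kappa_*$ is the value of $\kappa$ for the steps $\eta_n=1/(1+\mu_n)$, and $\kappa_*\le\kappa$ for all admissible steps.

\begin{theorem}\label{thm:sharp}
Let $W$ be irreducible and nonzero, and let $k_1,\dots,k_L$ be arbitrary. In each part below there are a real $A\in\mathcal A(W)$ and structured vectors $x^*\ne0$ and $x^{(0)}$ with the stated property, however ties are broken. In (a)--(c) the steps are any given admissible steps. Except in (c), $\epsilon=0$.
\begin{enumerate}[(a)]
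\item If $\kappa\ge1$, every iterate vanishes on $\supp x^*$.
\item If $\kappa<1$ and $t$ is given, then $E_n^{(t)}\ge\lambda^tE_n^{(0)}>0$ for all $n$.
\item Let $\kappa<1$, and let $\nu>0$ and $0<s<1$ be given. For some noise with levels $\nu$, the nonzero entries of $x^*_{S_n}$ have modulus $sc_n\bar u_n$, every iterate vanishes on $\supp x^*$, and $E_n^{(t)}\ge sk_n(\eta_n+c_n)\bar u_n$ for all $t$ and $n$.
\item If $\kappa_*\ge1$, every iterate vanishes on $\supp x^*$, for every sequence of steps with $0<\eta_n^{(t)}\le2/(1+\mu_n)$.
\item Suppose $W>0$ and $\kappa\ge1$ for unit steps. For the sparsity levels $k_1+1,k_2,\dots,k_L$, the iteration with unit steps and $x^{(0)}=0$ does not converge to $x^*$.
\end{enumerate}
\end{theorem}

Irreducibility loses nothing. A symmetric reducible $W$ is block diagonal after reordering, and \eqref{eq:siht} then splits into independent problems. Each of $\kappa,\kappa_*,\lambda$ is a maximum over the blocks. One uses the example on a maximizing block, and takes orthonormal columns and $x^{(0)}=x^*$ on the others.

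The examples are a version with several sets of the regular simplex, a standard extremal configuration for coherence. Let $|S_n|=3k_n$, and define $G$ by
\[
G_{ii}=1,\qquad G_{ij}=-\mu_{nm}\quad(i\in S_n,\ j\in S_m,\ i\ne j).
\]
For a real vector $x$, let $f_n$ be the sum of its entries over $S_n$. By the Cauchy--Schwarz inequality,
\[
f^TWf\le\kappa_*f^T\Gamma_*^{-1}f\le\kappa_*\sum_n(1+\mu_n)\|x_{S_n}\|_2^2 .
\]
Since $x^TGx=\sum_n(1+\mu_n)\|x_{S_n}\|_2^2-f^TWf$, the matrix $G$ is positive semidefinite if $\kappa_*\le1$, and positive definite if $\kappa_*<1$. In either case we take $A=G^{1/2}\in\mathcal A(W)$.

Choose $P_n\subset S_n$ of size $k_n$. Let $x^*$ equal $-\beta_n<0$ on $P_n$ and zero elsewhere. A \emph{decoy of height $a$}, where $a\in\mathbb R^L$ and $a\ge0$, is a vector that equals $a_n$ on some $k_n$ indices of each $S_n\setminus P_n$ and vanishes elsewhere. Its $\ell_1$ error on $S_n$ is $k_n(a_n+\beta_n)$. Write $K=\diag(k_n)$.

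\begin{lemma}\label{lem:decoy}
Suppose that $A^*\epsilon$ equals $\nu_n\ge0$ throughout each $S_n$. Let $x^{(t)}$ be a decoy of height $a$, and put $v=WK(a+\beta)+\nu$. Let $\eta_n>0$ and $\sigma_n=\eta_n(1+\mu_n)-1$. If
\[
\beta_n<c_nv_n\quad\text{and}\quad\sigma_na_n<2\eta_nv_n\qquad\text{for all }n,
\]
then $x^{(t+1)}$ is a decoy with heights $\eta_nv_n+(-\sigma_n)_+a_n$. When $\eta_n\le1$, the second condition follows from the first.
\end{lemma}

\begin{proof}
For $i\in S_n$ we have $[A^*(b-Ax^{(t)})]_i=v_n-(1+\mu_n)e_i^{(t)}$. So $z^{(t)}_{S_n}$ is constant on each of three groups of $k_n$ indices. It equals $\eta_n(v_n-(1+\mu_n)\beta_n)$ on $P_n$, it equals $\eta_nv_n-\sigma_na_n$ on the indices occupied by the decoy, and it equals $\eta_nv_n$ on the rest.

The first value has modulus less than $\eta_nv_n$, and the second exceeds $-\eta_nv_n$. Hence all entries of largest modulus lie outside $P_n$ and equal $\eta_nv_n+(-\sigma_n)_+a_n$. There are at least $k_n$ of them. For the last assertion, $\eta_n\le1$ gives $\sigma_na_n\le\eta_n\mu_na_n\le\eta_nv_n$, and the first condition gives $v_n>0$.
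\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The positive eigenvectors used below exist by the Perron--Frobenius theorem. We may replace $W$ by $hW$ with $0<h\le1$, since $\mathcal A(hW)\subseteq\mathcal A(W)$. After such a replacement, $\mu_n$, $c_n$ and all derived quantities refer to the new matrix.

(a) Put $\hat\eta_n=\max\{\eta_n,1/(1+\mu_n)\}$ and $\hat\Gamma=\diag(k_n(\hat\eta_n+c_n))$. Under scaling, $r(W\hat\Gamma)$ varies continuously from $\kappa\ge1$ at $h=1$ to $0$ at $h=0$. Scale so that it equals $1$. Then $\kappa_*\le1$, so $A$ exists. Choose $p>0$ with $W\hat\Gamma p=p$, and set $\beta_n=c_np_n$.

Start from a decoy with $a_n>\hat\eta_np_n$ for all $n$. Then $v>p$, and Lemma \ref{lem:decoy} applies. If $\sigma_n\ge0$, the new height is $\hat\eta_nv_n$. If $\sigma_n<0$, it is a convex combination of $\hat\eta_nv_n$ and $a_n$. In both cases it exceeds $\hat\eta_np_n$. By induction, all iterates are decoys.

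(b) Choose $p>0$ with $W\Lambda p=\lambda p$, and take $0<\beta_n<c_n\lambda^tp_n$. Start from heights $\eta_np_n$. If $j<t$ and $x^{(j)}$ is a decoy with heights at least $\lambda^j\eta_np_n$, then $v\ge\lambda^{j+1}p\ge\lambda^tp$. By the lemma, the same description holds for $j+1$. Thus $E_n^{(t)}\ge k_n(\lambda^t\eta_np_n+\beta_n)\ge\lambda^tE_n^{(0)}$.

(c) Here $A$ is invertible, so we can choose $\epsilon$ with $A^*\epsilon$ equal to $\nu_n$ on $S_n$. Set $\beta_n=sc_n\bar u_n$, and start from a decoy with $a_n\ge s\eta_n\bar u_n$ for all $n$. Then
\[
v\ge sW\Gamma\bar u+\nu=s\bar u+(1-s)\nu>s\bar u .
\]
By the lemma, every iterate is a decoy obeying the same lower bound on its height.

(d) Scale so that $\kappa_*=1$; this only enlarges the permitted range of steps. Choose $p>0$ with $W\Gamma_*p=p$. Put $p'_n=p_n/(1+\mu_n)$ and $\beta=2p'$, so that $3WKp'=p$. Start from a decoy with $p'<a\le4p'$. Then $p<v\le2p$, so $\beta_n<c_nv_n$.

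Let $\theta_n=1+\sigma_n\in(0,2]$ correspond to the current step. If $\theta_n\ge1$, then
\[
\sigma_na_n\le4(\theta_n-1)p_n'\le2\theta_np_n'<2\eta_nv_n,
\]
and the height given by the lemma is $\theta_nv_n/(1+\mu_n)\in(p_n',4p_n']$. If $\theta_n<1$, the second condition of the lemma is trivial. The new height is then a convex combination of $a_n$ and $v_n/(1+\mu_n)$, and lies in the same interval. So the bounds on $a$ persist for any choice of steps.

(e) Scale so that $\kappa=1$ for unit steps. Since every $\mu_n>0$, we have $\kappa_*<1$, and $G$ is positive definite. Choose $p>0$ with $W\Gamma p=p$, and set $\beta_n=c_np_n$. Adjoin an index $0$ to $S_1$, with
\[
G_{00}=1,\qquad G_{0j}=G_{j0}=\zeta p_n\quad(j\in S_n,\ j\neq0),\qquad x_0^*=1/\zeta .
\]
For small $\zeta>0$, the enlarged $G$ is positive definite and its square root lies in $\mathcal A(W)$. On the old indices, $z^{(t)}$ is computed as in Lemma \ref{lem:decoy}, with $\nu$ replaced by $\nu^{(t)}=-\zeta e_0^{(t)}p$.

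We show by induction that the old part of $x^{(t)}$ is a decoy of height $a\le2p$ whose vector $v$ satisfies $p<v\le2p$. At $t=0$ we have $a=0$ and $\nu^{(0)}=p$, so $v=W\Omega p+p$ has this property. Suppose that it holds at time $t$. Then
\[
z_0^{(t)}=1/\zeta-\zeta p^TK(a+\beta).
\]
For $\zeta$ small, independently of $t$, this exceeds $2p_1$. So the index $0$ is kept, and $k_1$ places remain for the old indices of $S_1$. Also $\nu^{(t+1)}=\zeta^2\big(p^TK(a+\beta)\big)p$ lies between $0$ and $p/2$. By the lemma, the new height is $v$. The next vector $v'=WK(v+\beta)+\nu^{(t+1)}$ satisfies
\[
p=W\Gamma p<v'\le W\Gamma p+W\Lambda p+p/2\le2p .
\]
This completes the induction. No index of any $P_n$ is ever selected.
\end{proof}

The restricted coherences in these examples can be made exactly $\mu_{nm}$. For each pair $n\le m$, add one column to $S_n$ and one to $S_m$, with inner product $\mu_{nm}$ and orthogonal to all other columns and to $\epsilon$. The new entries of $z^{(t)}$ stay zero and are never selected.

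\subsection{The Size of the Prefactor}
The factor $1/(1-\kappa)$ in Corollary \ref{cor:iht} has the right order. Take $L=1$, $\eta=1$, $\epsilon=0$, $\delta<1/12$, $\beta=c$, and initial height $2$. In Lemma \ref{lem:decoy} we have $v-1=\lambda(a-1)-\delta$. So, as long as $\lambda^t>2\delta$, the iterate $x^{(t)}$ is a decoy of height at least $1+\lambda^t-2\delta$. At the last such $t$ we have $\lambda^{t+1}\le2\delta$. Since $\lambda>1/6$,
\[
E^{(t)}\ge\tfrac12E^{(0)}\ge\frac{1}{24\delta}\,\lambda^tE^{(0)}.
\]

Exponential growth of $C$ with $L$ is also unavoidable. Take $k_n=\eta_n=1$ and $\epsilon=0$. Let $\mu_{nm}=\mu=1/12$ when $|n-m|=1$, and $\mu_{nm}=0$ otherwise. Then $\lambda\le2\mu$ and $\kappa\le1/2$. Use the matrix above with $\beta_n=\frac32\mu(\frac52\mu)^{n-2}$, and start with $e^{(0)}\ge0$ and $E^{(0)}=(1,0,\dots,0)$.

The errors stay nonnegative, and $z^{(t)}-x^*$ equals $[WE^{(t)}]_n$ throughout $S_n$. If $E_{n-1}^{(n-2)}\ge(\frac52\mu)^{n-2}$, then at time $n-2$ this value is at least $\mu(\frac52\mu)^{n-2}>\beta_n/2$. The true index in $S_n$ is then missed, and $E_n^{(n-1)}\ge(\frac52\mu)^{n-1}$. By induction this holds for $n=L$, so \eqref{eq:main1} requires $3C\ge(5/4)^{L-1}$.

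\subsection{Comparison to Earlier Theory}
The one-step inequality in the proof of \cite[Theorem 3.3]{DL} can be iterated as a matrix inequality, which replaces $\rho_0$ by $r(3KW)$. Theorem \ref{thm:main} also improves on this refinement. For unit steps, $\lambda$ is exactly one third of $r(3KW)$, and in the convergence condition the factor $3$ becomes $(3+\mu_n)/(1+\mu_n)$.

For example, take $k_n=1$ and let the coherence between sets tend to zero. The earlier condition is $\mu_n<1/3$. The exact condition is $\mu_n<\sqrt2-1$ for unit steps, and $\mu_n<1/2$ for the optimal steps.

The inverse source problem of \cite[Section 4.2]{DL} has $(k_1,k_2)=(2,1)$, $\mu_1\approx\mu_2\approx0.08188$ and $\mu_{12}\approx0.01979$. These values give $\rho_0\approx0.610$ (the value reported there is $0.551$). For the same algorithm our rate is $\lambda\approx0.172$.

\section{Off-Grid Applications}\label{sec:off}

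The grid refinement method of \cite[Section 5.1]{DL} uses $L=k$ sets with one source in each. There $x^*$ is supported on the grid points nearest to the sources, and $\epsilon$ is the discretization error. A refinement step is justified once structured IHT finds $\supp x^*$. The criterion derived in \cite{DL} for this is $\rho_0<1$ together with
\begin{equation}\label{eq:oldsupp}
\min_{i\in\supp x^*}|x_i^*|>\frac{3k\|A^*\epsilon\|_\infty}{1-\rho_0}.
\end{equation}
The entrywise bound \eqref{eq:main2} removes the factor $k$.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, suppose that each $x^*_{S_n}$ has exactly $k_n$ nonzero entries, all of modulus greater than $c_n\bar u_n$. Then $\supp x^{(t)}=\supp x^*$ for all large $t$. In particular, for $k_n=1$, unit steps and $\rho_0<1$, the factor $3k$ in \eqref{eq:oldsupp} can be replaced by $2$.
\end{proposition}

\begin{proof}
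For large $t$, \eqref{eq:main2} gives $|x_i^{(t)}-x_i^*|<|x_i^*|$ on $\supp x^*$. These entries of $x^{(t)}$ are therefore nonzero, and they fill all $k_n$ places in $S_n$. In the special case, $W\Gamma\le3W$ has row sums at most $\rho_0$. Hence $c_n\bar u_n\le2\|A^*\epsilon\|_\infty/(1-\rho_0)$.
\end{proof}

By Theorem \ref{thm:sharp}(c), the thresholds $c_n\bar u_n$ cannot be multiplied by any $s<1$ if only $W$ and the noise levels $\nu$ are known.

\section{Discussion and Future Work}\label{sec:disc}

Under restricted coherence bounds, the worst-case behavior of structured IHT is described by three quantities that are computed from an $L\times L$ matrix. The number $\kappa$ decides convergence, $\lambda$ is the rate, and $\bar u$ gives the limiting error. Optimality here refers to guarantees that hold uniformly over $\mathcal A(W)$ and over signals, with no restriction on the number of rows. It is also specific to hard thresholding. For $L=1$, basis pursuit, orthogonal matching pursuit and adaptive soft thresholding succeed under the weaker condition $\mu<1/(2k-1)$ \cite{Tropp,Wang}.

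Several questions remain. We have not optimized the exponent in $C_0$, and we do not know the best joint dependence of the prefactor on $L$ and $\delta$ when $L\ge2$. For the starting point $x^{(0)}=0$, Theorem \ref{thm:sharp}(e) locates the threshold only to within one unit of sparsity. Finally, the experiments in \cite{DL} succeed with coherence close to $1$ inside the sets. Theorem \ref{thm:sharp} shows that restricted coherence alone cannot yield a guarantee for all starting points in that regime. An explanation will have to use the initialization or the geometry of the source problem.

\end{document}
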